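\documentclass[10pt]{article}
\usepackage{amsfonts,amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage[margin=1in]{geometry}

\newtheorem{theo}{Theorem}
\newtheorem{lemm}[theo]{Lemma}
\newtheorem{prop}[theo]{Proposition}
\newtheorem{coro}[theo]{Corollary}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\veps}{\varepsilon}
\newcommand{\kb}{{\bar k}}
\newcommand{\poly}{\mathrm{poly}}

\title{The Complexity of Certifying Cross-Validation Error\\ along the Regularization Path}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Choosing a regularization parameter by cross-validation (CV) is a global optimization problem.
Certified grid search solves it at a cost that is exponential in the number of bits to which the validation scores must be resolved.
We show that the true cost is decided by the number $k$ of continuous derivatives of the loss, and we determine it for every convex piecewise polynomial classification loss and for the logistic loss.
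Consider an $\ell_2$-regularized linear classifier with $h$ regularization parameters, normalized data of size $n$, and score tolerance $n^{-\beta}$.
Grid search takes time $n^{h(\beta+O(1))}$.
For $2\le k<\infty$ we compute a globally optimal parameter, up to this tolerance, and the entire path of CV error bounds in time $n^{h(\log_k\beta+O(1))}$.
Under the strong exponential time hypothesis this exponent is optimal for every such loss, including the base of the logarithm.
A trichotomy follows.
Certified tuning is NP-hard for $k\le1$, takes quasi-polynomial time for $2\le k<\infty$, and takes polynomial time for logistic and polynomial losses.
The lower bounds hold even for distinguishing validation error $0$ from validation error $1$.
\end{abstract}

\section{Introduction}
\label{sec:intro}

The regularization parameter of a classifier is normally chosen by training at a few values and keeping the one with the smallest cross-validation (CV) error.
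This leaves open whether some untried value is much better.
Shibagaki, Suzuki, Karasuyama and Takeuchi \cite{SSKT} showed that the question can be answered rigorously.
Each trained solution gives a lower bound on the CV error at nearby values, and enough solutions certify that a given value is within $\veps$ of the best one.
They did not bound the cost of this certificate, which in their experiments reaches more than $250{,}000$ training runs for $\veps=0$.
They also asked for an extension to several hyper-parameters.

In this paper we determine the worst-case cost of certified tuning, for any fixed number $h$ of regularization parameters.
The CV error depends on the signs of the validation scores, so a numerical method needs a tolerance $\gamma$ below which a score may be treated as a tie.
We write $\gamma=n^{-\beta}$, where $n$ is the size of the data.
Training one model to this accuracy takes time polynomial in $n$ and $\beta$, whereas a sufficiently fine grid has about $n^{h\beta}$ points.
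Table~\ref{tab:main} shows where tuning lies between these two extremes.

\begin{table}[h]
\centering
\caption{The cost of certified tuning. The third column is the optimal exponent of $n$ for fixed large $\beta$, under the strong exponential time hypothesis. In the last column $\beta$ is part of an input of length $N$, and the lower bound in the second row assumes the exponential time hypothesis.}
\label{tab:main}
\medskip
\begin{tabular}{l|l|l|l}
smoothness & examples & exponent & variable precision\\ \hline\hline
$k=0,1$ & hinge, squared hinge, Huber hinge & $\Theta(h\beta)$ & NP-hard\\
$2\le k<\infty$ & cubed hinge, Epanechnikov-smoothed hinge & $h\log_k\beta\pm O(h)$ & $N^{\Theta(\log N)}$\\
$k=\infty$ & logistic, squared & $O(h)$ & polynomial
\end{tabular}
\end{table}

Our main contribution is the middle row.
In this case the path has only finitely many derivatives, so general approximation theory suggests a cost that is a power of $1/\gamma$.
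We obtain $n^{O(h\log\log(1/\gamma))}$ instead.
The reason is as follows.
Suppose that we know the solution to accuracy $\rho$ and use it to guess the polynomial piece of the loss on which each training instance lies.
A guess can be wrong only near a knot, where the derivatives of the two pieces differ by about $\rho^k$.
Solving the guessed problem therefore improves the accuracy from $\rho$ to about $\rho^k$, and $\log_k\beta$ rounds suffice.
The solution of a guessed problem is analytic in the parameters, so one round can be carried out for all parameter values at once, and it multiplies the number of guesses by only about $n^h$.

We then show that the training problem itself can be made to perform $\log_k\beta-O(1)$ such rounds of branching, whatever the particular loss is.
This gives the matching lower bound.
The same construction gives NP-hardness for $k\le1$, which includes the Huber hinge loss used in \cite{SSKT}.

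\paragraph{Related works}
Exact path algorithms apply to piecewise linear and piecewise quadratic problems \cite{Hastie,RZ}, whose paths can have exponentially many pieces \cite{GJM,MY}.
Sharma \cite{Sharma} recently proved that deciding whether the Lasso attains zero squared validation error is NP-complete, and noted that scalar ridge tuning is polynomial.
The first row of Table~\ref{tab:main} is a counterpart of these results for classification, with one validation instance and the largest possible gap.
The second row shows that, for normalized data and polynomially many bits of precision, this exponential behavior disappears once the loss has a continuous second derivative.

Approximate path algorithms cover wider classes of losses.
The bounds for grid methods \cite{Giesen,Ndiaye} and for methods based on differential equations \cite{LG} are powers of the inverse accuracy.
Dong, Grigas and Gupta \cite{DGG} approximate a one-parameter path by polynomials.
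They reach objective accuracy $\epsilon$ in $O(\epsilon^{-1/(\nu-1)}\log(1/\epsilon))$ steps if the path has $\nu$ derivatives, and in polylogarithmically many steps if it is analytic, with constants that depend on the instance.
Our third row uses the same approximation principle, together with a bound on these constants that is polynomial in $n$.
For losses of finite smoothness we know of no earlier bound that is smaller than every power of $1/\gamma$ and also subexponential in $n$.

Several of our tools are borrowed.
Guessing the pieces and solving again is the idea of the finite Newton method for SVMs \cite{KD}.
Counting cells round by round follows the analysis of piecewise polynomial networks in \cite{BMM}.
Composing folding maps is a standard way to create oscillations \cite{Telgarsky}, and encoding a truth assignment in one scalar also underlies the hardness of bilevel linear programming with one upper-level variable \cite{SC}.
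What our lower bound adds is a simulation of such a composition inside an ordinary training problem, with an arbitrary prescribed loss and with the optimal loss of precision per layer.

\section{Problem Setup}
\label{sec:setup}

We study linear binary classification.
A training instance $(x_i,y_i)$ is represented by $z_i:=y_ix_i$, and a validation instance by $z_i':=y_i'x_i'$.
The data have \emph{size} $n$ if the number of training instances, the number $n'$ of validation instances and the dimension $d$ are all at most $n$.
Features are normalized to $[-1,1]$ and are rational numbers with at most $L$ bits.
We work with a held-out validation set; CV is treated in Appendix~\ref{app:cv}.

Fix rationals $0<C_l<C_u$, for example $10^{-3}$ and $10^3$.
The training instances are divided into $h$ groups, such as classes or data sources, each with its own regularization parameter.
For $C\in\cC:=[C_l,C_u]^h$, let $C_{[i]}$ be the parameter of the group of instance $i$, and let
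\begin{align}
\label{eq:train}
w_C^*:=\arg\min_{w\in\RR^d}\ \frac12\|w\|^2+\sum_i C_{[i]}\,\ell(z_i^\top w).
\end{align}
The case $h=1$ is the problem studied in \cite{SSKT}.

The loss $\ell$ is fixed.
It is either the logistic loss $\log(1+e^{-\mu})$ or a \emph{spline loss}.
By a spline loss we mean a convex function $\ell:\RR\to[0,\infty)$ with $\ell'(0+)<0$ that consists of finitely many polynomial pieces, with rational coefficients and knots.
The \emph{order} $k$ of $\ell$ is its number of continuous derivatives.
Thus $k=\infty$ exactly for the logistic loss and for polynomials, and we set $\log_\infty\beta:=0$.

For $t\in\RR$ define
\[
E_t(C):=\frac1{n'}\sum_{i\le n'}I\big(z_i'^\top w_C^*<t\big),
\]
so that $E_0$ is the validation error.
Let $\gamma:=n^{-\beta}$ for an integer $\beta\ge2$.
We consider the two problems of \cite{SSKT} at tolerance $\gamma$.
\emph{Problem 1} is to compute piecewise constant functions $LB$ and $UB$, together with their minima, such that
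\begin{align}
\label{eq:p1}
E_{-\gamma}(C)\le LB(C)\le E_0(C)\le UB(C)\le E_\gamma(C)\qquad\text{for all }C\in\cC.
\end{align}
\emph{Problem 2} is to find a rational $\hat C\in\cC$ with
\begin{align}
\label{eq:p2}
E_0(\hat C)\le\min_{C\in\cC}E_\gamma(C).
\end{align}
If some minimizer of $E_0$ has no validation score in $[0,\gamma)$, then $\hat C$ is an exact global minimizer of the validation error.

For fixed $h$ and $\beta$, let $e(h,\beta)$ be the infimum of all $e$ such that the problem can be solved in time $O(n^e\,\poly(L))$.
Our bounds hold for each of the two problems.
We also consider the case where $\beta$ is given in unary as part of the input, whose total length is then denoted by $N$.
The exponential time hypothesis (ETH) states that 3-SAT with $v$ variables cannot be solved in time $2^{o(v)}$.
Its strong form (SETH) states that there is no $\epsilon>0$ for which SAT of every fixed clause width can be solved in time $O(2^{(1-\epsilon)v})$ \cite{IP}.

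\begin{theo}
\label{theo:main}
Let $\ell$ have order $k$. There is a constant $A=A(\ell,C_l,C_u)$ such that the following hold for all $h\ge1$ and $\beta\ge2$. The lower bounds on $e(h,\beta)$ assume SETH, and all upper bounds are unconditional.
\begin{itemize}
\item[(i)] If $k\le1$, then $h(\beta/A-A)\le e(h,\beta)\le h(\beta+A)$. When $\beta$ is part of the input, both problems are NP-hard.
\item[(ii)] If $2\le k<\infty$, then
\[
h(\log_k\beta-A)\ \le\ e(h,\beta)\ \le\ h(\log_k\beta+A).
\]
When $\beta$ is part of the input, both problems can be solved in time $N^{O(\log N)}$, and under ETH neither can be solved in time $N^{o(\log N)}$.
\item[(iii)] If $k=\infty$, then $e(h,\beta)\le Ah$. When $\beta$ is part of the input, both problems can be solved in polynomial time.
\end{itemize}
\end{theo}

The upper bounds are proved in \S\ref{sec:bounds} and \S\ref{sec:alg}, and the lower bounds in \S\ref{sec:hard}.
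In the proofs, implicit constants depend on $\ell,C_l,C_u$.
Constant factors may also depend on $h$, but constants in exponents do not.
We often use the following consequence of $1$-strong convexity: a point at which the objective has a subgradient of norm $\rho$ is within distance $\rho$ of the minimizer.
In particular, adding a linear term $f^\top w$ moves the minimizer by at most $\|f\|$.

\section{Validation error bounds from a piecewise polynomial path}
\label{sec:bounds}

Comparison with $w=0$ gives $\|w_C^*\|\le B:=(2nC_u\ell(0))^{1/2}$.
Hence all margins $z_i^\top w^*_C$ are $O(n)$, and the derivatives of the pieces of $\ell$ are $n^{O(1)}$ on that range.
For every $k$, the objective at $C'$ therefore has a subgradient of norm at most $n^{O(1)}\|C-C'\|$ at $w_C^*$, and so
\begin{align}
\label{eq:lip}
\|w_C^*-w_{C'}^*\|\le M\|C-C'\|
\end{align}
for some $M=n^{O(1)}$.
In the rest of this section $k\ge2$.

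\subsection{Score bounds}

The gradient of the objective is $G(w,C):=w+\sum_iC_{[i]}\ell'(z_i^\top w)z_i$.
A \emph{pattern} $s$ assigns a piece $\ell_{s_i}$ of the loss to each training instance.
We regard each piece as a polynomial on the whole complex plane and put
\[
G_s(w,C):=w+\sum_iC_{[i]}\,\ell_{s_i}'(z_i^\top w)\,z_i .
\]
For $v\in\RR^d$, the pattern $s(v)$ assigns to $i$ the piece containing $z_i^\top v$, where a knot belongs to the piece on its right.
If $k=\infty$ there is one pattern, and $G_s=G$.

All $G_s$ are holomorphic on the convex set
\[
\Omega:=\big\{(w,C):\ \|\mathrm{Re}\,w\|\le B+1,\ \|\mathrm{Im}\,w\|\le n^{-1/2},\ \max_j|C_j|\le C_u+1\big\},
\]
and their first and second derivatives have norm $n^{O(1)}$ there.
For the logistic loss this holds because $|\mathrm{Im}\,z_i^\top w|\le1$ on $\Omega$.
Enlarge $M$ to an integer $M\ge\max\{n,2^{h+6}\}$ that bounds these norms.

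If $k<\infty$, the function $\ell'-\ell'_{s_i(v)}$ vanishes at $z_i^\top v$ together with its first $k-1$ derivatives, and the last of these is Lipschitz with constant $n^{O(1)}$ on the relevant range.
After enlarging $M$ once more, Taylor's theorem gives
\begin{align}
\label{eq:wrong}
\|G_{s(v)}(w,C)-G(w,C)\|\le M\|w-v\|^k
\end{align}
for $C\in\cC$ and real $v,w$ of norm at most $B+1$.
For $k=\infty$ the left side is zero.

Divide $\cC$ into $O(M^{6h})$ cubes of side at most $M^{-6}$.
Fix one cube $Q$ with center $C^\circ$.
By \eqref{eq:lip}, one approximate training run gives a rational vector $v^\circ$ such that
\begin{align}
\label{eq:start}
\|v^\circ-w_C^*\|\le M^{-4}\qquad\text{for all }C\in Q.
\end{align}
Call a pattern \emph{admissible} if it equals $s(v)$ for some real $v$ with $\|v-v^\circ\|\le2M^{-4}$.

\begin{lemm}
\label{lemm:branch}
For each admissible $s$ there is a holomorphic map $W_s$ on the polydisc $\max_j|C_j-C_j^\circ|\le M^{-4}$, real for real $C$, with $G_s(W_s(C),C)=0$ and $\|W_s(C)-v^\circ\|\le M^{-2}$.
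If $C\in Q$ and $v$ is a real vector with $\|v-w_C^*\|\le M^{-4}$, then $s(v)$ is admissible and
\[
\|W_{s(v)}(C)-w_C^*\|\le2M\|v-w_C^*\|^k,
\]
where the right side is $0$ for $k=\infty$.
\end{lemm}

The map $W_s$ is defined on the whole polydisc, however small the set on which $s$ is the correct pattern may be.
It can therefore be approximated by a polynomial of low degree.

\begin{lemm}
\label{lemm:interp}
Given an admissible $s$ and an integer $D\ge1$, one can compute in time $(nD)^{O(h)}\poly(L)$ a rational polynomial map $p_s$, of degree at most $D$ in each variable, such that $\|p_s(C)-W_s(C)\|\le M^{-D-1}$ on $Q$.
\end{lemm}

Both lemmas are proved in Appendix~\ref{app:upper}.
Applying them repeatedly gives the score bounds.

\begin{theo}
\label{theo:path}
Let $k\ge2$. The box $\cC$ can be partitioned into $O\big((n\beta)^{h(\log_k\beta+O(1))}\big)$ semialgebraic cells $R$, each with a polynomial map $p_R$ of degree $O(\beta)$ in each variable, such that
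\[
|z'^\top p_R(C)-z'^\top w_C^*|\le\gamma/4\qquad\text{for all }C\in R\text{ and }z'\in[-1,1]^d.
\]
\end{theo}

We use the following standard result to count and enumerate cells.

\begin{prop}[{\cite{PR}, \cite[Theorem 6.2.1]{Matousek}, \cite[Chapter 13]{BPR}}]
\label{prop:signs}
A family of $m\ge h$ real polynomials of degree at most $\Delta$ in $h$ variables realizes at most $(50\Delta m/h)^h$ sign vectors.
For rational coefficients, these sign vectors and an algebraic sample point for each of them can be computed in time $(m\Delta)^{O(h)}$ times a polynomial in the bit length of the coefficients.
\end{prop}

\begin{proof}[Proof of Theorem~\ref{theo:path}]
It suffices to approximate $w_C^*$ within $M^{-2-2\beta}\le\gamma/(4\sqrt n)$ on each cube $Q$.
If $k=\infty$, then $W_s(C)=w_C^*$ on $Q$, and we apply Lemma~\ref{lemm:interp} with $D=2\beta+2$.

Let $k<\infty$, and put
\[
r:=\lceil\log_k\beta\rceil,\qquad D:=2k^r+2=O(\beta),\qquad \rho_j:=M^{-2-2k^j}.
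\]
After round $j$ we hold a list of pairs $(R,p)$ such that the sets $R$ partition $Q$ and $\|p(C)-w_C^*\|\le\rho_j$ on $R$.
For $j=0$ the single pair $(Q,v^\circ)$ has this property by \eqref{eq:start}.
In round $j+1\le r$, replace $(R,p)$ by the pairs $(R_s,p_s)$ for which
\[
R_s:=\{C\in R:\ s(p(C))=s\}
\]
is nonempty.
For $C\in R_s$, Lemmas~\ref{lemm:branch} and \ref{lemm:interp} with $v=p(C)$ give
\[
\|p_s(C)-w_C^*\|\le M^{-D-1}+2M\rho_j^k
\le\frac{\rho_{j+1}}M+2M^{1-2k-2k^{j+1}}
\le\frac{3\rho_{j+1}}M\le\rho_{j+1},
\]
where we used $k\ge2$.
After $r$ rounds the error is at most $\rho_r\le M^{-2-2\beta}$.

The pattern $s(p(C))$ is determined by the signs of the $O(n)$ polynomials $z_i^\top p(C)-\tau$, where $\tau$ runs over the knots.
Their total degree is at most $hD$, and we may assume $n\ge h$.
By Proposition~\ref{prop:signs}, each pair is replaced by at most $(Kn\beta)^h$ pairs, with $K$ depending only on $\ell$.
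The final number of cells is therefore $O(M^{6h})(Kn\beta)^{hr}$.
Since $K^r=\beta^{O(1)}$, this is the stated bound.
\end{proof}

\subsection{Validation error bounds}

For $C$ in the cell $R$, define
\begin{align}
\label{eq:LBUB}
LB(C):=\frac1{n'}\sum_iI\big(z_i'^\top p_R(C)<-\gamma/2\big),\qquad
UB(C):=\frac1{n'}\sum_iI\big(z_i'^\top p_R(C)<\gamma/2\big).
\end{align}
Comparing the indicators one instance at a time, we obtain the following from Theorem~\ref{theo:path}.

\begin{coro}
\label{coro:bounds}
On all of $\cC$ we have $E_{-\gamma}\le LB\le E_0\le E_{\gamma/4}\le UB\le E_\gamma$.
\end{coro}

\section{Algorithm}
\label{sec:alg}

Algorithm~\ref{alg:main} solves both problems for $k\ge2$.
It uses the values of $r$ and $D$ from the proof of Theorem~\ref{theo:path}, with $r=1$ when $k=\infty$.

\begin{algorithm}[t]
\caption{Certified tuning by refinement of patterns}
\label{alg:main}
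\begin{algorithmic}[1]
\REQUIRE $\{z_i\}$, $\{z_i'\}$, $\beta$
\FOR{each cube $Q$}
\STATE Compute $v^\circ$ as in \eqref{eq:start}, and start with the list $\{(Q,v^\circ)\}$.
\FOR{$j=1$ to $r$}
\STATE Replace each $(R,p)$ by all $(R_s,p_s)$ with $R_s=\{C\in R: s(p(C))=s\}\neq\emptyset$.
\ENDFOR
\STATE Split each cell $R$ by the signs of the polynomials $z_i'^\top p_R(C)\pm\gamma/2$, and evaluate \eqref{eq:LBUB} on each part.
\ENDFOR
\STATE Take a sample point $C^{\rm best}$ of a part with the smallest $UB$.
\STATE Round it to a rational $\hat C\in\cC$ with $\|\hat C-C^{\rm best}\|\le\gamma/(4\sqrt nM)$.
\ENSURE $LB$, $UB$, $\hat C$, and $\veps:=\min UB-\min LB$
\end{algorithmic}
\end{algorithm}

\subsection{Problem 1: Computing the path of validation error bounds}

The output satisfies \eqref{eq:p1} by Corollary~\ref{coro:bounds}, so it remains to bound the time.
Line 2 takes polynomial time by the ellipsoid method \cite{GLS}.
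Each cell is described by the signs of the $O(nr)$ polynomials used to create it and its ancestors, and by the inequalities defining $Q$.
Its nonempty children in lines 4 and 6 are found by applying Proposition~\ref{prop:signs} to these polynomials together with the new ones.
Each $p_s$ is computed directly from the data, so bit lengths do not grow from round to round.
The work per cell is thus $(n\beta)^{O(h)}\poly(L)$, and the total time is
\begin{align}
\label{eq:time}
(n\beta)^{h(\log_k\beta+O(1))}\,\poly(L).
\end{align}

For $k\le1$ we use a plain grid.
By \eqref{eq:lip}, on cubes of side $\gamma/n^{O(1)}$ the score bound of Theorem~\ref{theo:path} holds with constant maps $p_R$.
Lines 6--9 apply unchanged, and the time is $n^{h(\beta+O(1))}\poly(L,\beta)$.

\subsection{Problem 2: Finding an optimal regularization parameter}

By \eqref{eq:lip}, the rounding in line 9 changes each score by at most $\gamma/4$. Hence
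\[
E_0(\hat C)\le E_{\gamma/4}(C^{\rm best})\le\min UB\le\min E_\gamma,
\]
which is \eqref{eq:p2}.
Also $E_0(\hat C)-\min E_0\le\veps$, so $\hat C$ is a certified $\veps$-approximate regularization parameter in the sense of \cite{SSKT}, with $\veps\le\min E_\gamma-\min E_{-\gamma}$.
This proves all the upper bounds in Theorem~\ref{theo:main}.

These arguments use neither $\ell'(0+)<0$ nor the fact that all instances have the same loss.
They also cover, for example, additional tunable ridge penalties on groups of features, which are squared losses on coordinate vectors.
We have not optimized the $O(1)$ term in \eqref{eq:time}.
For logistic regression with one parameter, Appendix~\ref{app:logistic} gives an explicit number of grid points.

\section{Hardness}
\label{sec:hard}

In this section $\ell$ is an arbitrary spline loss of finite order $k$, and $\kb:=\max\{k,1\}$.
We first show that problem \eqref{eq:train} can simulate a feedforward network, and then build a network that searches over truth assignments.

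\subsection{Simulating a network}

The activation function of the network is
\[
b(x):=\sum_{j=0}^{\kb+1}(-1)^j\binom{\kb+1}{j}(x-j)_+^{\kb},
\]
which is $\kb!$ times the cardinal B-spline of degree $\kb$ \cite{deBoor}.
It is Lipschitz and nonnegative, it vanishes outside $(0,\kb+1)$, and $b(1)=1$.

A \emph{network} has $V$ nodes on levels $0,\dots,r+1$.
Each node $\nu$ is assigned one of the $h$ parameters, written $C_\nu$.
A node on level $0$ is a \emph{driver} and has one output $\xi_\nu$.
Every other node is a \emph{module}, with outputs $Y_{\nu,q}$ for $q=-1,\dots,S$ and one input $X_\nu$.
The input is a prescribed integer combination of outputs from lower levels.
Let $U\ge\max\{S,V,(r+1)\kb^{r+1}\}$ be an integer such that the absolute values of the coefficients of each input sum to at most $U^2$.

\begin{lemm}
\label{lemm:sim}
There are constants $A_1,\Gamma,U_0$ and a positive, strictly increasing function $\xi^\circ$ on $[C_l,C_u]$ with the following property. Given a network and $U\ge U_0$ as above, put
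\[
\eta:=U^{-A_1},\qquad\delta_0:=1,\qquad\delta_{j+1}:=\eta\,\delta_j^{\kb},\qquad D:=\lceil4\log_2(1/\delta_{r+1})\rceil,
\]
and let $J:=1$ if $k\ge2$ and $J:=1/\eta$ if $k\le1$.
One can construct, in time polynomial in its length, a training set of size at most $V(S+J)D^{O(1)}$ with $L=D^{O(1)}$, a linear form in $w$ for each output, and one further linear form $c$, such that:
\begin{itemize}
\item[(a)] For every $C\in\cC$ there are numbers $\alpha_\nu\in[1,\Gamma]$ such that, at $w=w_C^*$,
\[
|c-1|\le U^{-3},\qquad|\xi_\nu-\xi^\circ(C_\nu)|\le U^{-3},\qquad|Y_{\nu,q}-\alpha_\nu b(X_\nu-q)|\le U^{-3}.
\]
\item[(b)] If level $r+1$ and its training instances are deleted, then (a) still holds, and each remaining output changes by at most $U^{-3}$. Disconnected parts of the remaining network give separate training problems.
\item[(c)] The coefficients of the forms $\delta_{r+2}c$ and $\delta_{r+2}Y_{\nu,q}$ are at most $1/U$ in absolute value.
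\end{itemize}
\end{lemm}

The proof is in Appendix~\ref{app:sim}.
Level $j$ works with margins that differ from a knot by signals of scale $\delta_j$.
For $k\ge2$ each level thus multiplies the required number of bits by $k$, which is the factor that one round of Algorithm~\ref{alg:main} gains.

\subsection{Reduction from satisfiability}

\begin{theo}
\label{theo:red}
Let $m\ge2$ be a power of two, and let a CNF formula have $hr\log_2m$ variables and $V_0$ clauses.
There is a network with $S=O(m)$, $V=V_0+h(r+1)$ and $U=O(mV(r+1)\kb^{r+1})$, and a single validation instance $z'$, such that for the training set of Lemma~\ref{lemm:sim}:
\begin{itemize}
\item if the formula is satisfiable, then $z'^\top w_C^*>\delta_{r+2}/4$ for some $C\in\cC$;
\item otherwise, $z'^\top w_C^*<-\delta_{r+2}/4$ for all $C\in\cC$.
\end{itemize}
\end{theo}

\begin{proof}
Fix rationals with $\xi^\circ(C_l)\le\xi_l<\xi_u\le\xi^\circ(C_u)$.
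Choose an integer $A_0=O(m)$ so large that the numbers
\[
q_t:=\lceil A_0\xi_l\rceil+(\kb+3)t\quad(t=1,\dots,m),\qquad S:=q_m+2
\]
satisfy $S\le A_0\xi_u$.
The functions $b(\cdot-q_t)$ have disjoint supports.

For each of the $h$ parameters we build a \emph{chain}, consisting of a driver and one module on each of the levels $1,\dots,r$, all assigned to this parameter.
Indexing the modules of a chain by their levels, we set
\[
X_1:=A_0\,\xi,\qquad X_{j+1}:=S\sum_{t=1}^mY_{j,q_t}\quad(j=1,\dots,r).
\]
The form $X_{r+1}$ is used only in the analysis.
Divide the variables of the formula into $hr$ blocks of equal size, one for each chain module, and number the assignments of each block by $t=1,\dots,m$.
For each clause $\kappa$ add a module on level $r+1$, assigned to the first parameter, with input
\[
X_\kappa:=S\sum_{(\nu,t)}Y_{\nu,q_t}.
\]
The sum is over the pairs such that assignment $t$ of block $\nu$ makes a literal of $\kappa$ true.
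Define the validation instance by
\[
z'^\top w:=\delta_{r+2}\Big(\frac c2-\sum_\kappa Y_{\kappa,-1}\Big).
\]
It has entries in $[-1,1]$ by Lemma~\ref{lemm:sim}(c).
We take $U$ larger than a suitable constant.
Errors of size $U^{-3}$ in the outputs change any input by at most $1/U$.

\emph{Unsatisfiable case.}
Fix $C$.
For each chain module $\nu$, at most one $t$ has $b(X_\nu-q_t)>0$.
Give block $\nu$ this assignment, or an arbitrary one if there is no such $t$.
Some clause $\kappa$ is then false, so $|X_\kappa|\le1/U$ and $Y_{\kappa,-1}\ge b(1)-O(1/U)$.
All other clause outputs are at least $-U^{-3}$.
Hence $z'^\top w_C^*\le\delta_{r+2}(-1/2+O(1/U))$.

\emph{Satisfiable case.}
First delete the clause modules.
Each chain is then a separate problem whose solution depends continuously on its own parameter only.
Let $t_1,\dots,t_r$ be the blocks of a satisfying assignment that belong to one chain.
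As the parameter runs through $[C_l,C_u]$, the values of $X_1$ cover $[q_1,q_m+1]$.

Suppose that the values of $X_j$ on some parameter interval cover $[q_1,q_m+1]$.
Choose a subinterval on which the range of $X_j$ is exactly $[q_{t_j},q_{t_j}+1]$.
On this subinterval
\begin{align}
\label{eq:chain}
|X_{j+1}-SY_{j,q_{t_j}}|\le1/U.
\end{align}
Where $X_j=q_{t_j}$ we have $X_{j+1}\le1/U$, and where $X_j=q_{t_j}+1$ we have $X_{j+1}\ge S-1/U$.
So the values of $X_{j+1}$ on the subinterval again cover $[q_1,q_m+1]$.
After $r$ steps we can choose a parameter in the last subinterval at which $X_{j+1}\ge q_1$ for all $j\le r$.
By \eqref{eq:chain}, $SY_{j,q_{t_j}}\ge q_1-1/U$ for all $j$.

Do this for every chain and restore the clause modules.
Every clause has a true literal, so Lemma~\ref{lemm:sim}(a,b) gives $X_\kappa\ge q_1-O(1/U)>\kb$ for all $\kappa$.
Then $b(X_\kappa+1)=0$ and $|Y_{\kappa,-1}|\le U^{-3}$.
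Hence $z'^\top w_C^*\ge\delta_{r+2}(1/2-O(1/U))$.
\end{proof}

\begin{proof}[Proof of the lower bounds in Theorem~\ref{theo:main}]
Suppose that $\gamma\le\delta_{r+2}/4$.
A solution of Problem 1 has $\min LB=0$ if the formula is satisfiable and $\min LB=1$ otherwise.
A solution $\hat C$ of Problem 2 has score at least $0$ in the first case and less than $-\gamma$ in the second.
One training run at a suitably rounded $\hat C$ distinguishes these in time $\poly(n,L,\beta)$ \cite{GLS}.
So either problem decides satisfiability, and it remains to choose the parameters.

Fix $h$, $r$ and the clause width, and let $m\to\infty$, padding the formula with unused variables as needed.
Then $V$, $D$ and $L$ are polylogarithmic in $m$, and $U\le m^2$ for large $m$.
Under SETH, there is no $\epsilon>0$ for which time $m^{hr-\epsilon}$ suffices for every clause width.

If $k\ge2$, we can take $m\le n\le m^{1+o(1)}$.
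Also $\delta_{r+2}\ge\eta^{k^{r+2}}\ge n^{-2A_1k^{r+2}}$.
So $\gamma\le\delta_{r+2}/4$ holds for
\[
r=\lfloor\log_k(\beta/(3A_1))\rfloor-2.
\]
The construction and the final training run take time $O(n^{A_2})$, with $A_2$ independent of $h$ and $\beta$.
Therefore $\max\{e(h,\beta),A_2\}\ge hr$, and so $e(h,\beta)\ge h(\log_k\beta-O(1))$.
If $r<1$ this bound is trivial.

If $k\le1$, we can take $1/\eta\le n\le m^{A_3}$ for a constant $A_3$.
Since $\delta_{r+2}=\eta^{r+2}$, the choice $r=\beta-3$ works, and we get $\max\{e(h,\beta),A_2\}\ge h(\beta-3)/A_3$.

Now let $\beta$ be part of the input, and use only one group.
If $k\le1$, take $m=2$ and let $r$ be the number of variables.
Then $n$, $L$ and $\beta=r+3$ are polynomial in the length of the formula, which proves NP-hardness.
If $k\ge2$, apply the reduction with $m=2^r$ to a 3-CNF formula with $r^2$ variables.
Then $U$, $D$, $n$ and $\beta:=\lceil\log_2(4/\delta_{r+2})\rceil$ are all $2^{O(r)}$.
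An algorithm with time $N^{o(\log N)}$ would decide the formula in time $2^{o(r^2)}$, contradicting ETH.
\end{proof}

There is only one validation instance, so the same lower bounds apply to finding an $\veps$-approximate regularization parameter for any $\veps<1$.
The construction also shows, without any complexity assumption, that the path of bounds is as long as Algorithm~\ref{alg:main} allows.

\begin{coro}
Let $2\le k<\infty$ and $h=1$, and fix $\beta$.
For infinitely many $n$ there are data of size $n$ for which every pair $LB,UB$ satisfying \eqref{eq:p1} has at least $n^{\log_k\beta-O(1)}$ steps.
\end{coro}

\begin{proof}
Take $r=\lfloor\log_k(\beta/(3A_1))\rfloor-2$, which we may assume positive, and the formula that consists of one variable from the last block.
The proof of Theorem~\ref{theo:red} gives $m^{r-1}$ disjoint parameter intervals, one for each $(t_1,\dots,t_{r-1})$.
By choosing $t_r$ to make the variable true or false, we find in each interval a point with $E_\gamma=0$ and a point with $E_{-\gamma}=1$.
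Finally, $n=m^{1+o(1)}$.
\end{proof}

\section{Conclusions and future works}

We determined the complexity of certified regularization parameter tuning for all spline losses and for the logistic loss.
The optimal exponent is linear in the precision $\beta$ when the loss has fewer than two continuous derivatives, is $\log_k\beta\pm O(1)$ per parameter when it has $k\ge2$, and is bounded for logistic and polynomial losses.
Our results concern the worst case, and the polynomial overhead of Algorithm~\ref{alg:main} is large.
Reducing it with the data-dependent bounds of \cite{SSKT} would be a natural next step.
We also leave open the complexity of the problem with $\gamma=0$ for non-quadratic losses of order $k\ge2$.

\appendix

\section{Proofs of Lemmas~\ref{lemm:branch} and \ref{lemm:interp}}
\label{app:upper}

\begin{proof}[Proof of Lemma~\ref{lemm:branch}]
Since $k\ge2$, the maps $G$ and $\partial_wG$ are continuous.
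They agree piecewise with the maps $G_s$ and $\partial_wG_s$, so they are $M$-Lipschitz on the real points of $\Omega$.
By convexity $\partial_wG(v^\circ,C^\circ)\succeq I$.
Choose a rational symmetric matrix $H\succeq I$ within $M^{-3}$ of this Hessian.

Let $s=s(v)$ with $\|v-v^\circ\|\le2M^{-4}$.
At $(v,C^\circ)$ the maps $G_s$ and $G$ have the same value and the same derivative in $w$.
For $C$ in the polydisc, consider
\[
T(w):=w-H^{-1}G_s(w,C)
\]
on the complex ball $\|w-v^\circ\|\le M^{-2}$.
There $(w,C)\in\Omega$ and $\|(w,C)-(v,C^\circ)\|\le2M^{-2}$. Hence
\begin{align*}
\|\partial_wG_s(w,C)-H\|
&\le\|\partial_wG_s(w,C)-\partial_wG_s(v,C^\circ)\|+\|\partial_wG(v,C^\circ)-\partial_wG(v^\circ,C^\circ)\|+M^{-3}\\
&\le2M^{-1}+3M^{-3}\le1/2,
\end{align*}
so $T$ is $1/2$-Lipschitz.
Since $\|v-w^*_{C^\circ}\|\le3M^{-4}$, we also have
\[
\|T(v^\circ)-v^\circ\|\le\|G(v,C^\circ)\|+(2+\sqrt h)M^{-3}\le(5+\sqrt h)M^{-3}\le M^{-2}/4.
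\]
Thus $T$ maps the ball into the concentric ball of radius $\frac34M^{-2}$.
Let $W_s(C)$ be its unique fixed point.
It is a uniform limit of the iterates starting at $v^\circ$, so it is holomorphic in $C$ and real for real $C$.

Now let $C\in Q$ and $\|v-w_C^*\|\le M^{-4}$.
By \eqref{eq:start}, $s=s(v)$ is admissible and $w_C^*$ lies in the ball.
The contraction property, $G(w_C^*,C)=0$ and \eqref{eq:wrong} give
\[
\|W_s(C)-w_C^*\|\le2\|T(w_C^*)-w_C^*\|\le2\|G_s(w_C^*,C)-G(w_C^*,C)\|\le2M\|v-w_C^*\|^k.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lemm:interp}]
For $C\in Q$, the map $\zeta\mapsto W_s(C^\circ+\zeta(C-C^\circ))-v^\circ$ is holomorphic and bounded by $1$ for $|\zeta|\le2M^2$.
By Cauchy's estimates, the Taylor polynomial of $W_s$ of total degree $D$ has error at most $\sum_{i>D}(2M^2)^{-i}\le M^{-2D-2}$ on $Q$.

Evaluate $W_s$ to accuracy $M^{-2D-2}$ on the equispaced grid of $(D+1)^h$ points in $Q$.
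Each value needs $O(D\log M)$ iterations of $T$, with iterates rounded to $O(D\log M)$ bits.
Rounding errors do not accumulate because $T$ is a contraction.
Let $p_s$ be the tensor product interpolant of these values.

For the nodes $0,\dots,D$ and $x\in[0,D]$ we have $\prod_{i\ne j}|x-i|\le D!$, so the $j$th Lagrange polynomial is bounded by $\binom Dj$.
The interpolation operator on $Q$ therefore has norm at most $2^{hD}\le M^D$.
It reproduces the Taylor polynomial, and so the error of $p_s$ is at most $(1+2M^D)M^{-2D-2}\le M^{-D-1}$.
\end{proof}

\section{Proof of Lemma~\ref{lemm:sim}}
\label{app:sim}

There are three difficulties.
The model has no intercept, yet certain margins must stay extremely close to a knot while $C$ varies.
The effect of the knot must be separated from the much larger effect of the smooth part of the loss.
Finally, a convex problem couples its variables in both directions, while the network must be feedforward.

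Let $\mu^*>0$ be the smallest minimizer of $\ell$.
It exists because the last piece of $\ell$ is constant or tends to $+\infty$, and it is an algebraic number.
To the left of $\mu^*$ all subgradients of $\ell$ are negative.
In the next two propositions $C\in[C_l,C_u]$ is a scalar.

\subsection{An almost constant linear form}

\begin{prop}
\label{prop:ref}
For integers $D\ge2$ and $J\ge1$ one can construct $DJ$ training vectors in $\RR^{DJ}$ and a vector $v$, with rational entries of magnitude at most $D^{O(1)}$ and with $\|v\|^2\le D^{O(1)}/J$, such that the solution $g^\circ(C)$ on this training set satisfies $|v^\top g^\circ(C)-1|=O(D2^{-D})$ for all $C$.
\end{prop}

\begin{proof}
It suffices to treat $J=1$, since we can then take $J$ copies on disjoint coordinates and average the linear forms.
Let the $j$th training vector have the entry $a_j>0$ on coordinate $j$ and zeros elsewhere.
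Its margin $\mu_j=a_jg_j^\circ$ solves $0\in\mu_j+Ca_j^2\,\partial\ell(\mu_j)$.

If $\ell'(\mu^*-)<0$, then $\mu_j=\mu^*$ whenever $a_j$ is large enough. In this case put $\sigma:=1$ and $\Phi:=0$.
Otherwise, for small $u>0$ we can write $-\ell'(\mu^*-u)/(\mu^*-u)=u^\sigma\chi(u)$, with an integer $\sigma\ge1$ and an analytic $\chi$ satisfying $\chi(0)>0$.
Let $\Phi$ be the local inverse of $u\mapsto u\chi(u)^{1/\sigma}$.
In both cases there is $\varrho>0$ such that $\Phi$ is holomorphic and bounded by $1$ on the disc of radius $\varrho$, $\Phi(0)=0$, and
\[
\mu_j=\mu^*-\Phi\big((Ca_j^2)^{-1/\sigma}\big)\qquad\text{whenever }(Ca_j^2)^{-1/\sigma}\le\varrho.
\]
Take $a_j:=(aD/j)^\sigma$, where the integer constant $a$ is so large that $x_C:=C^{-1/\sigma}a^{-2}\le\varrho/2$ for all $C$.
Then $\mu_j=\mu^*-\Phi(x_Cj^2/D^2)$.

We remove $\Phi$ by Richardson extrapolation.
The Lagrange weights $\omega_j:=\prod_{i\le D,\,i\ne j}i^2/(i^2-j^2)$ satisfy $\sum_j\omega_j\pi(j^2)=\pi(0)$ for every polynomial $\pi$ of degree less than $D$.
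Moreover
\[
|\omega_j|=\frac{2(D!)^2}{(D-j)!\,(D+j)!}\le2.
\]
The Taylor polynomial of $\Phi$ of degree $D-1$ has error at most $2^{1-D}$ on the disc of radius $\varrho/2$.
Hence $|\sum_j\omega_j\mu_j-\mu^*|\le4D2^{-D}$.
Set $v_j:=\omega_ja_j/\tilde\mu$, where $\tilde\mu$ is a rational approximation of $\mu^*$ with relative error at most $2^{-D}$.
\end{proof}

We call this training set a \emph{reference block} and write $\mathrm{Ref}(g)$ for the sum of its losses.

\subsection{A unit that responds to a knot}

Let $\tau$ be a knot at which $\ell^{(k+1)}$ jumps.
Choose rationals $\tau_1\in(0,\mu^*)$ and $\tau_2<0$ that are not knots.
Since $\tau_1\ell'(\tau_1)<0<\tau_2\ell'(\tau_2)$, there are positive integers $p_0,p_1,p_2$ and a rational $\theta$ with
\begin{align}
\label{eq:balance}
p_0\tau\ell'(\tau+)+p_1\tau_1\ell'(\tau_1)+p_2\tau_2\ell'(\tau_2)=0,\qquad
p_0\ell'(\tau+)+p_1\theta\ell'(\tau_1)=0.
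\end{align}
Define the convex functions
\[
\varphi(c,y):=p_0\ell(\tau c+y)+p_1\ell(\tau_1c+\theta y)+p_2\ell(\tau_2c),\qquad
\Psi(c,y):=\min_{u\in\RR}\Big\{\frac{u^2}2+C\varphi(c,y+u)\Big\},
\]
and let $u(c,y)$ be the minimizer.

\begin{prop}
\label{prop:unit}
There are a rational constant $\kappa_0$ and a constant $\Gamma$ such that the following hold in a fixed neighborhood of $(c,y)=(1,0)$, uniformly in $C$.
\begin{itemize}
\item[(a)] $\nabla\Psi$ exists, is Lipschitz and vanishes at $(1,0)$, and $\partial_y\Psi=-u$. If $k\ge2$, then $\nabla\Psi$ has a Lipschitz derivative.
\item[(b)] There are $y_c=O(|c-1|)$, $\alpha\in[1,\Gamma]$ and a polynomial $\pi$ of degree at most $\kb$, all depending only on $(c,C)$, such that
\[
\kappa_0u(c,y)=\pi(y)+\alpha\,(y_c-y)_+^{\kb}+O(|y-y_c|^{\kb+1}).
\]
\end{itemize}
\end{prop}

\begin{proof}
Near $(1,0)$ write $\varphi(c,y)=\Pi(c,y)+\Lambda(\tau(c-1)+y)$.
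Here $\Pi$ is the polynomial obtained by using the piece to the right of $\tau$ in the first term.
Thus $\Lambda(\mu)=0$ for $\mu\ge0$, while for small $\mu<0$ it is a polynomial $\lambda\mu^{k+1}+O(\mu^{k+2})$ with $\lambda\ne0$.
By \eqref{eq:balance}, $\nabla\Pi(1,0)=0$.

In the variable $\mu:=\tau(c-1)+y+u$, the optimality condition for $u$ is
\[
y\in y_+(\mu)+C\,\partial\Lambda(\mu),\qquad
y_+(\mu):=\mu-\tau(c-1)+C\,\partial_y\Pi\big(c,\mu-\tau(c-1)\big),
\]
where $\partial\Lambda(\mu)$ is the interval between the one-sided derivatives.
Put $y_c:=y_+(0)=O(|c-1|)$.
Convexity of $\ell$ gives $y_+'(0)\ge1$.
For $y\ge y_c$ the solution is therefore the analytic function $\mu=y_+^{-1}(y)$.

Now let $y<y_c$.
If $k=0$, then $\lambda<0$ and $\partial\Lambda(0)=[\lambda,0]$, so the solution is $\mu=0$.
If $k\ge1$, the solution is $\mu=y_-^{-1}(y)$, where $y_-$ is the polynomial that equals $y_++C\Lambda'$ for $\mu<0$.
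Again $y_-'(0)\ge1$, and $y_-(\mu)-y_+(\mu)=C(k+1)\lambda\mu^k+O(\mu^{k+1})$.
In all cases, for $y<y_c$,
\[
\mu-y_+^{-1}(y)=\tilde\alpha\,(y_c-y)^{\kb}+O(|y-y_c|^{\kb+1}),\qquad
\tilde\alpha=\begin{cases}
1/y_+'(0),&k=0,\\
1/y_+'(0)-1/y_-'(0),&k=1,\\
(-1)^{k+1}C(k+1)\lambda/y_+'(0)^{k+1},&k\ge2.
\end{cases}
\]
The coefficient $\tilde\alpha$ is continuous and nonzero on a compact connected set of pairs $(c,C)$.
So there are $\kappa_0$ and $\Gamma$ with $\kappa_0\tilde\alpha\in[1,\Gamma]$ throughout.
Since $u=\mu-\tau(c-1)-y$, expanding $y_+^{-1}$ around $y_c$ proves (b).

The function $u$ consists of two analytic functions of $(c,y)$ that agree along the curve $y=y_c$, and they agree to first order if $k\ge2$.
So $u$ is Lipschitz, and it has a Lipschitz gradient if $k\ge2$.
Also $u(1,0)=0$.
The optimality condition fixes the element of $C\partial\Lambda(\mu)$ to be $-u-C\partial_y\Pi$.
Hence $\Psi$ has the unique subgradient
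\[
\nabla\Psi=\big(C\partial_c\Pi-\tau(u+C\partial_y\Pi),\ -u\big),
\]
with $\Pi$ evaluated at $(c,y+u)$. This proves (a).
\end{proof}

\subsection{The training set}

A driver has one variable $\xi$ and one training vector, with entry $a_0$ on this variable.
The rational constant $a_0>0$ is so small that, for all $C$, the margin stays in an interval to the right of $0$ on which $\ell$ is smooth and $\ell'<0$.
For an isolated driver the solution $\xi^\circ(C)$ satisfies $C=\xi^\circ/(a_0|\ell'(a_0\xi^\circ)|)$, so it is positive and strictly increasing.

A module $\nu$ on level $j$ has the scale $\delta_\nu:=\delta_j$.
It has its own reference block, with variables $g_\nu$ and linear form $c_\nu:=v^\top g_\nu$.
It also has variables $u_{\nu,i}^+$ and $u_{\nu,i}^-$ for $i=-1,\dots,S+\kb+1$.
Its outputs are
\begin{align}
\label{eq:out}
Y_{\nu,q}:=\kappa_0\,\delta_\nu^{-\kb}\sum_{l=0}^{\kb+1}(-1)^l\binom{\kb+1}{l}u^+_{\nu,q+l}.
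\end{align}
The inputs $X_\nu$ are then linear forms too.
We let $c$ be $c_\nu$ for some module on the lowest level.
With $w$ the vector of all variables, the objective is
\begin{align}
\label{eq:full}
\frac12\|w\|^2+\sum_{\text{drivers }\nu}C_\nu\,\ell(a_0\xi_\nu)
+\sum_{\text{modules }\nu}C_\nu\Big[\mathrm{Ref}(g_\nu)+\sum_{i,\pm}\varphi\big(c_\nu,\ \pm\delta_\nu(ic_\nu-X_\nu)+u_{\nu,i}^\pm\big)\Big].
\end{align}
Every loss in it is evaluated at a linear form in $w$, so \eqref{eq:full} is an instance of \eqref{eq:train}.
It has $O(V(S+DJ))$ training vectors and variables, and entries with $D^{O(1)}$ bits.

We have $\log(1/\delta_{r+1})\le(r+1)\kb^{r+1}A_1\log U$, so $D\le U^2$ once $U_0$ is large in terms of $A_1$.
Below, $P$ denotes a quantity bounded by $U^{O(1)}$ with an exponent \emph{independent of $A_1$}.
It may change from line to line.
We take the integer $A_1$ so large that $P\eta^{1/2}\le U^{-3}$ for each of the finitely many such bounds.

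For a module on level $j$ we have $\delta_j\|\nabla X_\nu\|\le P\delta_j\delta_{j-1}^{-\kb}=P\eta\le1$.
So all entries of the training vectors are bounded by an integer $K=D^{O(1)}$.
The coefficients of $\delta_{r+2}c$ and $\delta_{r+2}Y_{\nu,q}$ are at most $P\eta$, which gives part (c) of the lemma.
To normalize the features, replace each coordinate by $K^2$ copies scaled by $1/K$, in all training vectors and linear forms.
This is an isometric embedding, and the solution lies in the span of the training vectors, so all margins and outputs are unchanged.
The size becomes at most $V(S+J)D^{O(1)}$.
We continue to work in the original coordinates.

\subsection{One module with a fixed input}

Consider one module of scale $\delta$, and drop the index $\nu$.
Its \emph{local problem} consists of its terms in \eqref{eq:full}, including the regularizer of its variables, with $X$ replaced by a number $x$ and with an additional term $-f^\top u$.
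We claim that if $|x|\le U^3$ and $\|f\|\le\eta\delta^{\kb}$, then its solution satisfies
\begin{align}
\label{eq:local}
|c-1|\le P\eta\delta,\qquad\|u\|\le P\delta,\qquad|Y_q-\alpha b(x-q)|\le P\eta\quad\text{for all }q,
\end{align}
for some $\alpha\in[1,\Gamma]$.
The term $-f^\top u$ moves the solution by at most $\eta\delta^{\kb}$, which does not affect these bounds.
So we may assume $f=0$.

Minimizing over $u$ leaves the function
\[
\frac12\|g\|^2+C\,\mathrm{Ref}(g)+\Theta(v^\top g),\qquad\Theta(c):=\sum_{i,\pm}\Psi\big(c,\pm\delta(ic-x)\big),
\]
where $\Theta$ is convex.
With $y_i:=\delta(i-x)$ we have $|y_i|\le P\delta$ and
\[
\Theta'(1)=\sum_{i,\pm}\big[\partial_c\Psi(1,\pm y_i)\pm\delta i\,\partial_y\Psi(1,\pm y_i)\big].
\]
By Proposition~\ref{prop:unit}(a), $|\Theta'(1)|\le P\delta$.
If $k\ge2$, then $\partial_c\Psi(1,y_i)+\partial_c\Psi(1,-y_i)=O(y_i^2)$, and the bound improves to $P\delta^2$.
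This cancellation is the purpose of the variables $u_i^-$.

By Proposition~\ref{prop:ref} and the choice of $D$, the number $c^\circ:=v^\top g^\circ(C)$ satisfies $|c^\circ-1|\le\delta^2$.
Since $\Theta'$ is $P$-Lipschitz near $1$, the same bounds hold for $\Theta'(c^\circ)$.
The vector $\Theta'(c^\circ)v$ is a subgradient of the displayed function at $g^\circ(C)$.
Strong convexity now gives
\[
|c-1|\le\delta^2+\|v\|^2\,|\Theta'(c^\circ)|\le P\eta\delta.
\]
For $k\ge2$ the last step uses $\|v\|^2\le P$ and $\delta\le\eta$.
For $k\le1$ it uses $\|v\|^2\le P/J=P\eta$.

Next, $u_i^\pm=u(c,\pm\delta(ic-x))$, so $\|u\|\le P\delta$ by Proposition~\ref{prop:unit}(a).
The bound on $c-1$ also gives $|y_c-\delta(ic-x)-\delta(x-i)|\le P\eta\delta$.
Proposition~\ref{prop:unit}(b) therefore yields
\[
\big|\kappa_0u_i^+-\pi(\delta(ic-x))-\alpha\,\delta^{\kb}(x-i)_+^{\kb}\big|\le P\eta\,\delta^{\kb}.
\]
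The term $\pi(\delta(ic-x))$ is a polynomial in $i$ of degree at most $\kb$, so the finite difference \eqref{eq:out} removes it exactly.
The remaining main term is $\alpha b(x-q)$. This proves \eqref{eq:local}.

\subsection{The coupled problem}

Fix $C\in\cC$.
We use Brouwer's theorem on the box of all families $(x_\nu,F_\nu)$, indexed by the modules, with
\[
|x_\nu|\le U^3,\qquad|F_\nu|\le\eta^{-1/2}\delta_\nu^2.
\]
Here $x_\nu$ stands for the input of $\nu$, and $F_\nu$ for the derivative of its loss terms with respect to this input.

Given a point of the box, write the linear form $\sum_{\nu'}F_{\nu'}X_{\nu'}(w)$ as $-f^\top w$, and let $f_\nu$ be the part of $f$ on the variables of node $\nu$.
Only modules on higher levels contribute to $f_\nu$, and it involves only the variables $u$ or $\xi$.
For $\nu$ on level $j$,
\begin{align}
\label{eq:force}
\|f_\nu\|\le P\eta^{-1/2}\delta_{j+1}^2\delta_j^{-\kb}=P\eta^{3/2}\delta_j^{\kb}\le\eta\,\delta_j^{\kb}.
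\end{align}
Solve the local problem of each module with the data $(x_\nu,f_\nu)$, and solve the problem of each driver with the additional term $-f_\nu\xi_\nu$.
Call the combined solution $w$.
Then \eqref{eq:local} holds for all modules, and $|\xi_\nu-\xi^\circ(C_\nu)|\le\eta$ for all drivers.
Define
\[
x_\nu^{\rm new}:=X_\nu(w),\qquad F_\nu^{\rm new}:=-\delta_\nu\sum_{i,\pm}\pm\big(f_{\nu,i}^\pm-u_{\nu,i}^\pm\big).
\]
All outputs are $O(1)$, so $|x_\nu^{\rm new}|=O(U^2)\le U^3$.
Also $|F_\nu^{\rm new}|\le P\delta_\nu^2\le\eta^{-1/2}\delta_\nu^2$.
The local problems are strongly convex, so this map of the box into itself is continuous and has a fixed point.

Consider a fixed point, and take the subgradients that certify optimality in the local problems.
Optimality in $u_{\nu,i}^\pm$ says that the subgradient of the corresponding term $C_\nu\varphi$ has second component $f_{\nu,i}^\pm-u_{\nu,i}^\pm$.
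Hence the dependence of module $\nu$ on its input contributes exactly $F_\nu\nabla X_\nu$ to the resulting subgradient of \eqref{eq:full}.
These contributions sum to $-f$, which is the linear term that the local problems included.
Thus $0$ is a subgradient of \eqref{eq:full} at $w$, and $w=w_C^*$.
Part (a) of the lemma now follows from \eqref{eq:local}.

The same argument applies after level $r+1$ is deleted, and \eqref{eq:full} visibly separates over disconnected parts of the network.
Moreover, the variables of $w_C^*$ on levels at most $r$ minimize the reduced objective plus the linear term $\sum F_\nu X_\nu$, where the sum is over level $r+1$.
As in \eqref{eq:force}, this term has norm at most $\eta\delta_r^{\kb}$.
Removing it moves the solution by at most this amount, and by \eqref{eq:out} it changes each remaining output by $O(\eta)\le U^{-3}$.
This proves part (b). \qed

\section{The number of grid points for logistic regression}
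\label{app:logistic}

\begin{prop}
Let $\ell$ be the logistic loss and $h=1$.
Suppose that $\|z_i\|\le R$ for all $i$ and $\|w_C^*\|\le B$ on $[C_l,C_u]$.
For every integer $D\ge1$, piecewise polynomial interpolation in $\log C$ of the solutions at
\[
\big\lceil4(1+RB)\log(C_u/C_l)\big\rceil\,D+1
\]
geometrically spaced values approximates $w_C^*$ within $B2^{-D}$ on the whole interval.
\end{prop}

\begin{proof}
In the variable $t=\log C$ the path solves $\dot w=H(w,t)^{-1}w$, where $H(w,t):=I+e^t\sum_i\ell''(z_i^\top w)z_iz_i^\top$.
Let $a:=1/(2+2RB)$, and let $w_0$ be the solution at a real point $t_0$ of the interval.
Since $\ell''(\mu)=1/(4\cosh^2(\mu/2))$, we have $|\arg\ell''(\mu)|\le|\mathrm{Im}\,\mu|$ for $|\mathrm{Im}\,\mu|<\pi$.
For complex $(w,t)$ with $\|w-w_0\|\le2aB$ and $|t-t_0|\le a$, each coefficient $e^t\ell''(z_i^\top w)$ therefore has argument at most $a+2aRB\le1$ in absolute value.
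So the Hermitian part of $H$ is at least $I$, and $\|H^{-1}w\|\le\|w\|\le2B$.

By Cauchy's existence theorem, the path extends holomorphically to $|t-t_0|<a$, with $\|w-w_0\|\le2aB\le B$.
Its Taylor polynomial of degree $D$ has error at most $B4^{-D}/3$ for $|t-t_0|\le a/4$.
As in the proof of Lemma~\ref{lemm:interp}, interpolation at $D+1$ equispaced points of an interval of length at most $a/2$ centered at $t_0$ has error at most $(1+2^D)B4^{-D}/3\le B2^{-D}$.
Divide $[\log C_l,\log C_u]$ into $\lceil(2/a)\log(C_u/C_l)\rceil$ such intervals of equal length.
\end{proof}

\section{Adaptation to cross-validation}
\label{app:cv}

Consider $K$-fold CV with given folds.
Place the $K$ training problems on disjoint sets of coordinates, and put each held-out instance on the coordinates of the problem that omits it.
The result is a hold-out instance of size $Kn$ whose validation error is the CV error.
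All upper bounds therefore hold with $Kn$ in place of $n$.

For the lower bounds, fix $K\ge2$ and $\epsilon\in(0,1/2)$.
Take the data of Theorem~\ref{theo:red} for the interval $[(K-1)C_l,(K-1)C_u]$, with $\gamma\le\delta_{r+2}/4$.
Let each fold consist of one copy of the training set and $\lceil n/\epsilon\rceil$ copies of $\zeta z'$, where $\zeta:=\gamma/n^3$.
Each of the $K$ training problems is the original one with parameter $(K-1)C$, plus the losses of the copies of $\zeta z'$.
These additional terms have a subgradient of norm $O(n^{3/2}\zeta)$ at the original solution.
For large $n$ they change $z'^\top w$ by $O(n^2\zeta)<\gamma/2$.

Put $\gamma':=\zeta\gamma/2$.
If the formula is satisfiable, the CV version of $E_{\gamma'}$ is at most $\epsilon$ at some $C$.
Otherwise the CV version of $E_{-\gamma'}$ is at least $1-\epsilon$ at every $C$.
The size has grown by a constant factor, and $\beta$ has become $2\beta+O(1)$.
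Theorem~\ref{theo:main} thus holds for $K$-fold CV for every fixed $K$, with a different constant $A$.

\end{document}
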